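# The Exact Error Floor of Recovery From Adversarially Corrupted Sub-Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a structured signal and a structured corruption can be recovered when both are chosen after the sensing matrix has been drawn. The regularizing norms are arbitrary, and the only structural assumption is that the two tangent cones have total statistical dimension at most $k$. For $m\gg k$ noiseless measurements with i.i.d. sub-Gaussian entries, we show that the worst-case relative error of the three standard convex procedures is $\exp\{-(2+o(1))(m/k)H\}$, where $H$ is the Shannon entropy of a standardized matrix entry rounded to precision $\sqrt{k/m}$. This error floor is $(k/m)^{(1+o(1))m/k}$ for Gaussian matrices and $4^{-(1+o(1))m/k}$ for Bernoulli matrices. We also find the tradeoff between the floor and noise amplification, and show that no decoder improves it. The main tool is a dimension-free covering theorem for the descent directions of a convex function.

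## I. Introduction

In corrupted sensing one observes
$$y=\Phi x^\star+v^\star+z,\qquad \|z\|_2\le\delta, \tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known and $z$ is noise. The signal $x^\star$ and the corruption $v^\star$ have structures promoted by norms $f$ and $g$. Write $s=(x,v)$ and $\Upsilon=[\Phi,I_m]$. Chen and Liu [1] analyze the constrained procedures
$$\min f(x)\quad\text{s.t.}\quad g(v)\le g(v^\star),\ \ \|y-\Upsilon s\|_2\le\delta, \tag{2}$$
$$\min g(v)\quad\text{s.t.}\quad f(x)\le f(x^\star),\ \ \|y-\Upsilon s\|_2\le\delta, \tag{3}$$
the partially penalized procedure
$$\min f(x)+\lambda g(v)\quad\text{s.t.}\quad\|y-\Upsilon s\|_2\le\delta, \tag{4}$$
and the fully penalized procedure
$$\min \tfrac12\|y-\Upsilon s\|_2^2+\tau_1f(x)+\tau_2g(v). \tag{5}$$

Their complexity measures single out two classes of pairs. Let $\iota_f(x)$ be the statistical dimension of the tangent cone of $f$ at $x$, let $\eta^2$ be the Gaussian squared distance, and fix weights $\lambda_1,\lambda_2>0$. The classes are
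$$\mathcal S_k=\{(x,v):\iota_f(x)+\iota_g(v)\le k\},$$
$$\mathcal S'_k=\{(x,v):\eta^2(\lambda_1\partial f(x))+\eta^2(\lambda_2\partial g(v))\le k\}\subseteq\mathcal S_k.$$
By [1], $O(k)$ noiseless sub-Gaussian measurements recover a *fixed* member of $\mathcal S_k$ exactly by (2) or (3), with high probability. The same holds for $\mathcal S'_k$ and (4).

A sensing matrix is usually drawn once, and whoever corrupts the data may know it. How well does one matrix serve *all* members of these classes? We show that exact recovery can fail, and we determine the size of the failure. It is governed by the entropy of the matrix entries.

### A. Contribution

We assume that $\Phi$ has independent entries distributed as $\xi/\sqrt m$, where $\xi$ is sub-Gaussian with mean zero and variance one. Let $H(\rho)$ be the Shannon entropy, in nats, of $\lfloor \xi/\rho\rfloor$. We obtain three results.

- First, we cover the descent directions of length $\epsilon$, taken at all points of statistical dimension at most $k$, by roughly $\epsilon^{-k/2}$ sets of Gaussian complexity $O(\sqrt k)$, in a fractional sense (Theorem 1).
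- Second, for $k\to\infty$, $m/k\to\infty$ and $\log n\le k$, we show that the noiseless relative error of each procedure, in the worst case over norms and structured pairs, is
$$\exp\Big\{-(2+o(1))\,\frac mk\,H\big(\sqrt{k/m}\big)\Big\}. \tag{6}$$
If noise may be amplified by at most $2/\rho$, the entropy in (6) becomes $H(\rho)$, and no decoder does better (Theorems 2 and 3).
- Third, we show that the dependence on entropy comes from the adversarial corruption. If only the signal may depend on $\Phi$, every ensemble enjoys the Gaussian guarantee (Theorem 4).

### B. Related Work

*1) Recovery of a fixed pair.* Tangent cones were related to sample complexity in [2], [3]. Corrupted sensing with general norms is treated in [4], [5] for Gaussian matrices and in [1] for sub-Gaussian matrices. In these results the exceptional event depends on the pair.

*2) Uniform recovery.* Exact uniform guarantees are classical for sparse vectors [6], [7]. McCoy and Tropp [8] obtain such guarantees for demixing by a union bound over finitely many cones. Genzel and Stollenwerk [9] treat general signal sets through a local width of the set of all possible errors.

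The closest work is that of Chen, Liu, Ding and Ng [10], who allow adversarial corruption and quantization. Their general bound involves the Gaussian complexity of the *union* of the tangent cones, which is then estimated for particular structures. We assume a bound only on each single cone. Theorem 3 shows that the union can then be too large for exact recovery. We know of no earlier determination of the exponent (6) for any ensemble.

*3) Techniques.* The exponent $k/2$ is an analogue of the exponent $(d-1)/2$ in the theorem of Dudley [11] and Bronshtein and Ivanov [12] on approximating convex bodies in $\mathbb R^d$ by polytopes. Our proof is inspired by their use of the nearest-point map. The random quadratic function in it is familiar from constrained least squares [13]. Fu *et al.* [14] hide set systems in a narrow descent cone, in a different problem concerning heavy tails. Our small-ball estimates use the tensorization and splitting arguments of [15], together with Shannon's typical sets. The entropy of the entries also appears in work on the singularity of discrete random matrices [16].

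### C. Organization

Section II collects background and Section III states the covering theorem. Section IV contains the recovery guarantees and their converse. Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ and $\mathbb S$ for its unit ball and sphere, and $G$ for a standard Gaussian vector. The constants $C,c>0$ may change from line to line. They are absolute in Theorem 1 and Appendix A, and elsewhere may depend on the law of $\xi$.

### A. Convex Geometry

The Gaussian complexity and Gaussian squared distance of a set $R$ are
$$\gamma(R)=\mathbb E\sup_{u\in R}|\langle G,u\rangle|,\qquad \eta^2(R)=\mathbb E\operatorname{dist}^2(G,R),$$
with $\gamma(\emptyset)=0$. For a closed convex cone $T$, let $T^\circ$ be its polar and $\Pi_T$ the nearest-point projection. Its statistical dimension is $\iota(T)=\mathbb E\|\Pi_TG\|^2$.

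**Fact 1** (see [3]). Every $w$ is the orthogonal sum $\Pi_Tw+\Pi_{T^\circ}w$, and $\|\Pi_Tw\|=\sup_{u\in T\cap\mathbb B}\langle w,u\rangle$. Thus $\iota$ is monotone and $\iota(T)=\eta^2(T^\circ)$.

If $T$ is polyhedral, the sets $\operatorname{relint}F+(T^\circ\cap F^\perp)$, indexed by the faces $F$, partition the space. On each of them $\Pi_T$ is the orthogonal projection onto $\operatorname{span}F$. The function $V$ that equals $\dim F$ there satisfies $\mathbb EV(G)=\iota(T)$.

For a finite convex function $h$, the tangent cone $T_h(x)$ is the closed cone generated by $\{x'-x:h(x')\le h(x)\}$, and $\iota_h(x)=\iota(T_h(x))$. Since $\partial h(x)\subseteq T_h(x)^\circ$,
$$\iota_h(x)\le\eta^2(t\,\partial h(x))\qquad(t>0). \tag{7}$$

### B. High-Dimensional Probability

**Fact 2** (see [17], [18]).

(a) If $F$ is $\ell$-Lipschitz, then $\mathbb P\{F(G)\ge\mathbb EF(G)+t\}\le e^{-t^2/(2\ell^2)}$.

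(b) (Sudakov.) An $r$-separated subset of $R$ has at most $\exp(C\gamma^2(R)/r^2)$ points.

(c) Independent nonnegative variables satisfy $\mathbb P\{\sum (X_i-\mathbb EX_i)\le-t\}\le\exp\big(-t^2/(2\sum\mathbb EX_i^2)\big)$.

**Fact 3** (Extended matrix deviation inequality [1, Theorem 1]). If $R\subseteq r\mathbb B\subset\mathbb R^{n+m}$ and $t\ge0$, then with probability at least $1-e^{-t^2}$,
$$\sup_{u\in R}\big|\|\Upsilon u\|-\|u\|\big|\le C\,\frac{\gamma(R)+tr}{\sqrt m}.$$
In particular, for fixed $a$ and $L\ge1$,
$$\mathbb P\{\|\Phi a\|>C\sqrt L\,\|a\|\}\le e^{-Lm}. \tag{8}$$

**Fact 4** (Berry–Esseen). Let $a\ne0$ and $\zeta=\sum_ja_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. An interval of length $\sigma$ contains $\zeta$ with probability at most $C(\sigma+\|a\|_\infty)/\|a\|$.

Summing over intervals gives the first bound below, and Markov's inequality then gives the second:
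$$\sup_t\mathbb Ee^{-(\zeta+t)^2/\sigma^2}\le C\frac{\sigma+\|a\|_\infty}{\|a\|},\qquad \sup_b\mathbb P\{\|\Phi a+b\|\le\sigma\}\le\Big(C\frac{\sigma+\|a\|_\infty}{\|a\|}\Big)^m. \tag{9}$$

### C. Entropy

Put $p_\rho(t)=\mathbb P\{\lfloor\xi/\rho\rfloor=\lfloor t/\rho\rfloor\}$ for $\rho>0$, and $p_0(t)=\mathbb P\{\xi=t\}$. For $\rho\ge0$ let $J_\rho=-\log p_\rho(\xi)$ and $H(\rho)=\mathbb EJ_\rho$.

**Lemma 1.**

(a) $H(\rho)\le H(0)$, and $H(\rho)\to H(0)\in(0,\infty]$ as $\rho\to0$.

(b) $H(\rho)\le(\mathbb EJ_\rho^2)^{1/2}\le\log(1/\rho)+C$ for $0<\rho\le1$.

(c) $H(t\rho)/H(\rho)\to1$ as $\rho\to0$, for each fixed $t>0$.

*Proof.* We have $p_\rho\ge p_0$ and $p_\rho\to p_0$ pointwise. Since $\xi$ is not constant, Fatou's lemma gives (a).

Summing over the cells of the grid gives $\mathbb Ee^{J_\rho-\xi^2}\le C/\rho$. Hence $J_\rho-\xi^2$ exceeds $\log(C/\rho)+t$ with probability at most $e^{-t}$, and (b) follows.

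If $H(0)<\infty$, then (c) follows from (a). Otherwise it follows from $|H(t\rho)-H(\rho)|=O(1)$, which holds because each cell of either grid meets boundedly many cells of the other. ∎

## III. A Covering Theorem for Descent Directions

For a convex function $h:\mathbb R^N\to\mathbb R$, define
$$U_h(k,\epsilon)=\{u\in\mathbb B:\ h(x+\epsilon u)\le h(x)\text{ for some }x\in\mathbb B\text{ with }\iota_h(x)\le k\}.$$
This set collects the possible errors of relative size $\epsilon$ at all structured points.

Call a set $\mathcal V$ *$(\Gamma,p)$-coverable* if every finite $F\subseteq\mathcal V$ has a random subset $R$ such that $\gamma(R)\le\Gamma$ always, and $\mathbb P\{u\in R\}\ge p$ for each $u\in F$. This is a fractional version of covering by $1/p$ sets, and it passes to subsets. By drawing independently, the product of a $(\Gamma_1,p_1)$-coverable set and a $(\Gamma_2,p_2)$-coverable set is $(\Gamma_1+\Gamma_2,p_1p_2)$-coverable.

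**Theorem 1** (Covering of descent directions). For every $N$, every convex $h:\mathbb R^N\to\mathbb R$, $k\ge1$ and $0<\epsilon\le1$, the set $U_h(k,\epsilon)$ is $(7\sqrt k,p)$-coverable with
$$p=\Big(\frac{c\,\epsilon}{\log(e/\epsilon)}\Big)^{(k+3)/2}.$$

*Proof.* See Appendix A. ∎

*Remark 1.* The structured points may fill a set of dimension about $k$, so an $\epsilon$-net of base points would cost about $\epsilon^{-k}$. Theorem 1 needs only the square root of this number. The coefficient $1/2$ of $k$ cannot be lowered, since the proof of Theorem 2 would then contradict Theorem 3.

Coverability is enough for a union bound.

**Lemma 2.** If $\mathcal V$ is $(\Gamma,p)$-coverable and $\mathcal G$ is an event determined by $\Phi$, then
$$\mathbb P\Big\{\mathcal G,\ \inf_{u\in\mathcal V}\|\Upsilon u\|<\rho\Big\}\le\frac1p\,\sup_R\mathbb P\Big\{\mathcal G,\ \min_{u\in R}\|\Upsilon u\|<\rho\Big\},$$
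where $R$ ranges over the finite subsets of $\mathcal V$ with $\gamma(R)\le\Gamma$.

*Proof.* For finite $F\subseteq\mathcal V$, draw $R$ independently of $\Phi$. If $F$ contains a vector with $\|\Upsilon u\|<\rho$, then so does $R$, with conditional probability at least $p$. Now let $F$ increase to a countable dense subset of $\mathcal V$. ∎

## IV. Recovery From Adversarially Corrupted Measurements

All limits are taken along a sequence of problems of the following kind.

**Condition 1.** The law of $\xi$ is fixed. The positive integers $k,m,n$ and the number $\rho$ satisfy
$$k\to\infty,\qquad\log n\le k,\qquad\sqrt{k/m}\le\rho\to0.$$
The norms and weights may vary along the sequence, but they do not depend on $\Phi$.

For $\beta>0$ put
$$\epsilon_\beta=\exp\{-\beta\, mH(\rho)/k\}.$$
By Lemma 1(a), $\epsilon_\beta\to0$.

### A. Recovery via the Three Procedures

**Theorem 2** (Uniform recovery). Assume Condition 1 and fix $0<\beta<2$. With probability tending to one, the following hold simultaneously for all $s^\star$, $z$ and $\delta$ in (1).

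(a) If $s^\star\in\mathcal S_k$, every solution $\hat s$ of (2) or (3) satisfies
$$\|\hat s-s^\star\|\le\max\{2\delta/\rho,\ \epsilon_\beta\|s^\star\|\}. \tag{10}$$

(b) If $s^\star\in\mathcal S'_k$, every solution of (4) with $\lambda=\lambda_2/\lambda_1$ satisfies (10).

(c) If $s^\star\in\mathcal S'_k$ and $\delta>0$, every solution of (5) with $\tau_i=\delta\lambda_i/\sqrt k$ satisfies (10) with $4\delta/\rho^2$ in place of $2\delta/\rho$.

The entropy enters through the next lemma. Its event $\mathcal G$ says that every column of $\Phi$ is typical.

**Lemma 3.** Assume Condition 1 and fix $0<\kappa<1$. There are events $\mathcal G$ with $\mathbb P(\mathcal G)\to1$ such that, eventually, every finite $R\subset\mathbb S$ with $\gamma(R)\le20\sqrt k$ satisfies
$$\mathbb P\Big\{\mathcal G,\ \min_{u\in R}\|\Upsilon u\|<\rho\Big\}\le e^{-(1-\kappa)mH(\rho)}.$$

*Proof.* See Appendix B. ∎

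*Proof of Theorem 2.* Put $\epsilon=\epsilon_\beta$, and define
$$h(s)=\lambda_1f(x)+\lambda_2g(v),\qquad\tilde h(s,t)=h(s)-\rho\sqrt k\,t,\qquad k'=k+1+\rho^2k.$$
Consider the sets
$$\mathcal V_0=\{u\in\mathbb S:(u,1)/\sqrt2\in U_{\tilde h}(k',\epsilon)\},$$
$$\mathcal V_j=\mathbb S\cap\big(U_f(j,\epsilon)\times U_g(k+2-j,\epsilon)\big),\qquad1\le j\le k+1.$$
Deleting a coordinate does not increase Gaussian complexity. So by Theorem 1 each of these sets is $(20\sqrt k,p)$-coverable, with
$$\log(1/p)=(\tfrac12+o(1))\,k\log(1/\epsilon)=(\beta/2+o(1))\,mH(\rho).$$
Apply Lemmas 2 and 3 with $\kappa<1-\beta/2$, and note that $\log(k+2)=o(m)$. With probability tending to one,
$$\|\Upsilon u\|\ge\rho\qquad\text{for all }u\in\mathcal V_0\cup\dots\cup\mathcal V_{k+1}. \tag{11}$$

Assume (11), and let $\Delta=\hat s-s^\star$. We may suppose that $\|\Delta\|>\epsilon\|s^\star\|$. Put
$$u=(a,b)=\Delta/\|\Delta\|,\qquad s_0=(x_0,v_0)=\epsilon s^\star/\|\Delta\|\in\mathbb B.$$
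Tangent cones and subdifferentials of norms are unchanged by this rescaling.

*Constrained procedures.* We have $f(\hat x)\le f(x^\star)$ and $g(\hat v)\le g(v^\star)$. Hence $f(x_0+\epsilon a)\le f(x_0)$ and $g(v_0+\epsilon b)\le g(v_0)$. Thus $u\in\mathcal V_j$ for $j=\lfloor\iota_f(x^\star)\rfloor+1$. Feasibility gives $\rho\|\Delta\|\le\|\Upsilon\Delta\|\le2\delta$.

*Partially penalized procedure.* For $s^\star\in\mathcal S'_k$ we claim that
$$h(\hat s)\le h(s^\star)+\rho\sqrt k\,\|\Delta\|\quad\Longrightarrow\quad\|\Upsilon\Delta\|\ge\rho\|\Delta\|. \tag{12}$$
Indeed, $\partial\tilde h(s_0,0)=\partial h(s^\star)\times\{-\rho\sqrt k\}$, so $\iota_{\tilde h}(s_0,0)\le k'$ by (7). The hypothesis of (12) says that $\tilde h((s_0,0)+\epsilon(u,1))\le\tilde h(s_0,0)$. By convexity $u\in\mathcal V_0$, which proves the claim. A solution of (4) has $h(\hat s)\le h(s^\star)$ and $\|\Upsilon\Delta\|\le2\delta$, so (b) follows.

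*Fully penalized procedure.* Comparing the objective at $\hat s$ and $s^\star$ gives
$$\tfrac12\|\Upsilon\Delta\|^2+\frac{\delta}{\sqrt k}\,[h(\hat s)-h(s^\star)]\le\delta\|\Upsilon\Delta\|. \tag{13}$$
If $\|\Upsilon\Delta\|<\rho\|\Delta\|$, then (13) yields the hypothesis of (12), a contradiction. So $\|\Upsilon\Delta\|\ge\rho\|\Delta\|$.

By Jensen's inequality $\operatorname{dist}(0,\partial h(s^\star))\le\sqrt k$, so $h(\hat s)-h(s^\star)\ge-\sqrt k\|\Delta\|$. Now (13) gives $\frac12\|\Upsilon\Delta\|^2\le(1+1/\rho)\delta\|\Upsilon\Delta\|$. Hence $\|\Delta\|\le4\delta/\rho^2$. ∎

### B. Optimality of the Error Floor

**Theorem 3** (Converse). Let $k,m,n,\rho$ satisfy Condition 1 and fix $\beta>2$. There are deterministic norms and weights for which the following hold with probability tending to one.

(a) No decoder satisfies (10) for all $s^\star\in\mathcal S'_k$, $z$ and $\delta$, even if it is given $\Phi$, $\delta$, $f(x^\star)$ and $g(v^\star)$.

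(b) If $\rho=\sqrt{k/m}$, there is $s^\star\in\mathcal S'_k$ such that, with $z=0$ and $\delta=0$, every solution of each of (2)–(5) satisfies $\|\hat s-s^\star\|>\epsilon_\beta\|s^\star\|$. This holds for all $\lambda,\tau_1,\tau_2>0$.

We store a codebook for the first column of $\Phi$ in the unit ball of $g$. Each codeword becomes a tiny spindle attached to a sphere of dimension about $k$. The adversary places the corruption at a tip of the spindle that matches the column.

**Lemma 4.** Let $E\subset\mathbb R^m$ be a subspace of dimension $d\ge2$, and let $0<r\le1/14$. Let $u_1,\dots,u_M$ satisfy $\|u_j\|\le2$ and $\operatorname{dist}(u_j,E)\ge1/2$. Put $\nu=\frac r4(2M)^{-2/(d-1)}$.

There are unit vectors $o_1,\dots,o_M$ and a norm $g$ such that $g\le1$ on each ball $o_j+\nu r\mathbb B$, and each point $v=o_j\pm\nu u_j$ satisfies
$$g(v)=1,\qquad\operatorname{dist}(0,\partial g(v))\le7,\qquad\eta^2\big(4r\sqrt m\,\partial g(v)\big)\le d+2+600r^2m.$$

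*Proof.* Put $\psi=2\nu/r$. On the unit sphere of $E$, a cap of chordal radius $\sqrt{2\psi}$ has normalized measure at most $(2\psi)^{(d-1)/2}=1/(2M)$, because surface area is monotone on convex bodies. We can therefore choose unit vectors $o_1,\dots,o_M\in E$ greedily, with $|\langle o_i,o_j\rangle|\le1-\psi$ for $i\ne j$. Let the unit ball of $g$ be the convex hull of the sets
$$\pm\big((o_j+\nu r\mathbb B)\cup\{o_j+\nu u_j,\ o_j-\nu u_j\}\big),\qquad1\le j\le M.$$

Write $v=o-\nu u$, with $o=o_j$ and $u=\pm u_j$. Let $\bar u$ be the normalized projection of $u$ onto $E^\perp$, and set $q_0=o-6\bar u$. Then $\|q_0\|^2=37$ and $\langle q_0,u\rangle\le-1$.

Take any $w\perp E+\mathbb Ru$ with $\|w\|\le1/(2r)$, and put $q=q_0+w$. Then $\|q\|\le1/r$, and
$$\chi:=\langle q,v\rangle=1-\nu\langle q_0,u\rangle\in[1+\nu,2].$$
We check that $\langle q,\cdot\rangle\le\chi$ on all generators of the unit ball.

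- On $o+\nu r\mathbb B$ it is at most $1+\nu$, and at $o+\nu u$ it is at most $1$.
- Every other generator is within $2\nu$ of some $\pm o_i\ne o$. There it is at most $1-\psi+2\nu/r=1$.

Hence $g(v)=1$ and $q/\chi\in\partial g(v)$. Taking $w=0$ proves the second claim.

Since $\chi\le2$, the set $4r\sqrt m\,\partial g(v)$ contains the ball of radius $\sqrt m$ in $(E+\mathbb Ru)^\perp$, translated by $4r\sqrt m\,q_0/\chi$. Its Gaussian squared distance is therefore at most
$$(d+1)+16\cdot37\,r^2m+\mathbb E(\|G\|-\sqrt m)_+^2.$$
The last term is at most $\operatorname{Var}\|G\|\le1$. ∎

*Proof of Theorem 3.* Choose $\kappa\in(0,1)$ with $2(1+\kappa)/(1-\kappa)<\beta$, and set
$$d=\lfloor(1-\kappa)k\rfloor,\qquad r=\frac{\sqrt\kappa}{40}\sqrt{\frac km},\qquad\rho_1=\frac{\sqrt\kappa}{80}\,\rho.$$
Let $E$ be the span of the first $d$ coordinate vectors. Let $\phi=\Phi e_1$, and obtain $\bar\phi$ by rounding its entries down to multiples of $\rho_1/\sqrt m$. Then $\|\phi-\bar\phi\|\le\rho_1$.

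Let $u_1,\dots,u_M$ list the vectors $u$ such that
$$\mathbb P\{\bar\phi=u\}\ge e^{-(1+\kappa)mH(\rho_1)},\qquad\|u\|\le2,\qquad\operatorname{dist}(u,E)\ge\tfrac12.$$
This list is deterministic, and $M\le e^{(1+\kappa)mH(\rho_1)}$.

The list contains $\bar\phi$ with probability tending to one. Indeed, the negative log-probability of the value taken by $\bar\phi$ is a sum of $m$ independent copies of $J_{\rho_1}$. So the first requirement follows from Chebyshev's inequality and Lemma 1. The other two follow from the law of large numbers, as $d=o(m)$.

Take $g$ from Lemma 4, and let
$$f(x)=|x_1|+\sqrt n\,\|(x_2,\dots,x_n)\|,\qquad\lambda_1=1,\qquad\lambda_2=4r\sqrt m.$$
Since $\partial f(\pm e_1)=\{\pm1\}\times\sqrt n\,\mathbb B$, we have $\eta^2(\partial f(\pm e_1))\le3$. Eventually $d+5+600r^2m\le k$. Also, Lemma 1(c) and $\log(1/r)=o(m/k)$ give
$$\log\frac1{\nu r}\le\Big(\frac{2(1+\kappa)}{1-\kappa}+o(1)\Big)\frac mkH(\rho),\qquad\text{so}\qquad\epsilon_\beta=o(\nu r). \tag{14}$$

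Suppose that $\bar\phi=u_j$. The pairs $s_\pm=(\pm\nu e_1,\ o_j\mp\nu u_j)$ belong to $\mathcal S'_k$ and have norm at most $2$.

(a) Take $z_\pm=\pm\nu(u_j-\phi)$ and $\delta=\nu\rho_1$. Both pairs produce $y=o_j$, and they have the same values of $f$ and $g$. Any decoder errs by at least $\nu$ on one of the two signals. Since $2\delta/\rho\le\nu/40$ and (14) holds, this violates (10).

(b) Now $\rho_1=r/2$. Take $s^\star=s_+$ and $z=0$, so that $\|y-o_j\|\le\nu r/2$. Then $(1+\nu r/4)y\in o_j+\nu r\mathbb B$, whence $g(y)\le1-\nu r/5$.

The pair $(0,y)$ has zero residual and is feasible in all four programs. It is the unique solution of (2). In (3)–(5), comparing objectives gives $g(\hat v)\le g(y)$. In all cases,
$$1-7\|\hat v-v^\star\|\le g(\hat v)\le1-\nu r/5.$$
So $\|\hat v-v^\star\|\ge\nu r/35$, and (14) completes the proof. ∎

### C. Relationships Among the Ensembles

Theorems 2 and 3 with $\rho=\sqrt{k/m}$ prove (6). For procedure (5), one lets $\delta\downarrow0$ in the choice of $\tau_1,\tau_2$. Some special cases follow.

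| Law of $\xi$ | $H(\rho)$ as $\rho\to0$ | Noiseless error floor |
|---|---|---|
| Gaussian, or any bounded density | $\log(1/\rho)+O(1)$ | $(k/m)^{(1+o(1))m/k}$ |
| Gaussian with probability $\alpha$, otherwise $0$ | $\alpha\log(1/\rho)+O(1)$ | $(k/m)^{(\alpha+o(1))m/k}$ |
| Discrete, with finite entropy $H(0)$ | $H(0)+o(1)$ | $e^{-(2+o(1))H(0)m/k}$ |
| Symmetric Bernoulli | $\log2$ | $4^{-(1+o(1))m/k}$ |

Equivalently, uniform relative accuracy $\epsilon\to0$ has a sharp threshold. It lies at $m\sim\frac k2\log_2(1/\epsilon)$ for Bernoulli matrices, and at $m\sim k\log(1/\epsilon)/\log\log(1/\epsilon)$ for Gaussian matrices. By contrast, these two ensembles perform alike in the experiments of [1], which use sparse pairs independent of $\Phi$.

The loss for discrete ensembles needs a corruption that depends on $\Phi$. In particular, it does not occur in ordinary compressed sensing, where $v^\star=0$.

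**Theorem 4** (Fixed corruption). Assume Condition 1, fix $0<\beta<2$, and let $v^\star$ be deterministic. With probability tending to one, the conclusion of Theorem 2(a) holds for all $x^\star$ with $(x^\star,v^\star)\in\mathcal S_k$, with $\rho^{\beta m/k}$ in place of $\epsilon_\beta$.

*Proof.* See Appendix C. ∎

*Remark 2.* The floor (6) is a worst case over norms, and symmetry can remove it. Suppose that $f$ is invariant under coordinate sign changes, that $\iota_f(x)\le k$, and that $x$ has support $S$. The cone $T_f(x)$ contains an orthant of $\mathbb R^S$, so $|S|\le2k$. It is also invariant under sign changes off $S$, so its unit vectors satisfy $\sqrt{2/\pi}\,\|u_{S^c}\|_1\le\sqrt k$. Thus $\|u\|_1\le3\sqrt k$.

If $g$ has the same symmetry, Fact 3 and the standard bound $\gamma^2(\{u\in\mathbb B:\|u\|_1\le C\sqrt k\})\le C'k\log(eN/k)$ in $\mathbb R^N$ apply. They show that, with high probability, (2) and (3) recover all of $\mathcal S_k$ exactly from noiseless data once $m\ge Ck\log(e(n+m)/k)$.

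## V. Conclusion

A bound on individual tangent cones guarantees exact recovery of a fixed pair. Against an adversary who knows the matrix, it guarantees recovery down to the floor (6), and in general no further. The factor $2$ in (6) comes from convexity, and the entropy is the cost of describing a column of the matrix.

Our results determine the exponent to first order, for independent entries and with $k$ and $m/k$ large. Finding it for rows with dependent coordinates, or for bounded $k$, remains open.

## Appendix A: Proof of Theorem 1

We first bound from below the probability that a shifted Gaussian vector lies very close to a normal cone.

**Lemma 5.** Let $T$ be a polyhedral cone with $\iota(T)\le k$, where $k\ge1$. Let $\|\mu\|\le3\sqrt k$, $\|x\|\le1$ and $0<\theta\le1$. Then
$$\mathbb P\big\{\|\Pi_T(G-\mu)\|\le\sqrt{\theta k},\ \ |\langle G,x\rangle|\le10\sqrt k\big\}\ge(c\theta)^{(k+1)/2}.$$

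*Proof.* With $V$ as in Fact 1, let $A$ be the set of $w$ such that
$$V(w)\le k+1,\qquad\|\Pi_Tw\|\le4\sqrt k,\qquad|\langle w,x\rangle|\le3\sqrt k,\qquad\langle w,\mu\rangle\le9k.$$
By Markov's inequality and Fact 2(a),
$$\mathbb P\{G\in A\}\ge\frac1{k+1}-4e^{-9k/2}\ge\frac1{2(k+1)}.$$

Put $t=\sqrt\theta/4$ and $\Psi(w)=t\,\Pi_Tw+\Pi_{T^\circ}w$. This map sends each set of the partition in Fact 1 linearly onto itself, with determinant $t^{V(w)}$.

For $w\in A$ we have
$$\|\Pi_T\Psi(w)\|\le\sqrt{\theta k},\qquad\|\Psi(w)-w\|\le4\sqrt k,\qquad\|\Psi(w)\|\le\|w\|.$$
Hence $\mu+\Psi(w)$ satisfies both inequalities in the lemma, and
$$\|\mu+\Psi(w)\|^2\le\|w\|^2+18k+24k+9k.$$
By a change of variables, the Gaussian measure of $\mu+\Psi(A)$ is at least $e^{-26k}t^{k+1}/(2k+2)\ge(c\theta)^{(k+1)/2}$. ∎

*Proof of Theorem 1.* Let $F=\{u_1,\dots,u_M\}\subseteq U_h(k,\epsilon)$. Choose a base point $x_j$ for each $u_j$, and number them so that $h(x_1)\le\dots\le h(x_M)$. Let $L$ be a positive integer, to be chosen in Step 4, and put $\theta=\epsilon/(5L)$.

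**Step 1: The random subset.** Let $\Lambda$ be uniform on $[-12\sqrt k,12\sqrt k]$ and independent of $G$. Define
$$\ell_j=\langle G,x_j\rangle-\tfrac{\sqrt k}2\|x_j\|^2,\qquad R_i=\{u_j:\ j\le i,\ |\ell_j-\Lambda|\le\theta\sqrt k\}.$$
Let $R$ be the largest of the sets $\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_M$ whose Gaussian complexity is at most $7\sqrt k$. Fix $i$. Then $u_i\in R$ whenever $|\ell_i-\Lambda|\le\theta\sqrt k$ and $\gamma(R_i)\le7\sqrt k$.

**Step 2: An auxiliary event.** Put $d_j=x_j-x_i$, and let $T$ be the polyhedral cone generated by $d_j$ and $d_j+\epsilon u_j$ for $j\le i$. Since $h(x_j+\epsilon u_j)\le h(x_j)\le h(x_i)$, we have $T\subseteq T_h(x_i)$ and $\iota(T)\le k$.

Take independent standard Gaussian vectors $G_1,\dots,G_L$, independent of $(G,\Lambda)$, and put $G_{L+l}=-G_l$. Define
$$q_l=\Pi_{T^\circ}G_l,\qquad q=\frac1{2L}\sum_{l=1}^{2L}q_l,\qquad Z=\frac1{2L}\sum_{l=1}^{2L}\|\Pi_TG_l\|.$$
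The $G_l$ sum to zero, so $\|q\|\le Z$. Also $\mathbb EZ\le\sqrt k$.

Let $\Omega$ be the event that
$$Z\le2\sqrt k,\qquad\|\Pi_T(G-\sqrt k\,x_i-q)\|\le\sqrt{\theta k},\qquad|\ell_i-\Lambda|\le\theta\sqrt k.$$
The first condition has probability at least $1/2$. Given $G_1,\dots,G_L$ satisfying it, apply Lemma 5 with $\mu=\sqrt k\,x_i+q$ and $x=x_i$. When $|\langle G,x_i\rangle|\le10\sqrt k$, the third condition has conditional probability $\theta/12$. Therefore
$$\mathbb P(\Omega)\ge\frac\theta{24}(c\theta)^{(k+1)/2}\ge2\,(c_1\epsilon/L)^{(k+3)/2} \tag{15}$$
for an absolute constant $c_1\in(0,1)$.

**Step 3: Normals at $x_i$ control all of $R_i$.** Assume $\Omega$, and let $u_j\in R_i$. Since $d_j\in T$,
$$\begin{aligned}-2\theta\sqrt k\le\ell_j-\ell_i&=\langle G-\sqrt k\,x_i,d_j\rangle-\tfrac{\sqrt k}2\|d_j\|^2\\&\le\langle q,d_j\rangle+\sqrt{\theta k}\,\|d_j\|-\tfrac{\sqrt k}2\|d_j\|^2\\&\le\langle q,d_j\rangle+\tfrac12\theta\sqrt k.\end{aligned}$$
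The $2L$ numbers $-\langle q_l,d_j\rangle$ are nonnegative, and their average is at most $\frac52\theta\sqrt k$. So each is at most $5L\theta\sqrt k=\epsilon\sqrt k$.

Since $\langle q_l,d_j+\epsilon u_j\rangle\le0$, we get $\langle q_l,u_j\rangle\le\sqrt k$. Hence $\langle G_l,u_j\rangle\le\sqrt k+\|\Pi_TG_l\|$ for all $l\le2L$. Consequently, on $\Omega$,
$$X:=\frac1L\sum_{l=1}^L\max_{u\in R_i}|\langle G_l,u\rangle|\le\sqrt k+2Z\le5\sqrt k.$$

**Step 4: Conclusion.** The set $R_i$ depends only on $(G,\Lambda)$. Given these, $X$ is an $L^{-1/2}$-Lipschitz function of $(G_1,\dots,G_L)$ with mean $\gamma(R_i)$. By Step 3 and Fact 2(a),
$$\mathbb P\{\Omega,\ \gamma(R_i)>7\sqrt k\}\le e^{-2Lk}. \tag{16}$$
Choose $L=\lceil C\log(e/\epsilon)\rceil$, with $C$ so large that $e^{-L}\le c_1\epsilon/L$. Since $2k\ge(k+3)/2$, subtracting (16) from (15) gives $\mathbb P\{u_i\in R\}\ge(c_1\epsilon/L)^{(k+3)/2}$. ∎

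## Appendix B: Proof of Lemma 3

Write $H=H(\rho)$, $L=H+1$ and $\xi_{ij}=\sqrt m\,\Phi_{ij}$.

**Step 1: Reduction to one vector.** Put $r=\rho$ if $H(0)=\infty$, and $r=\sqrt\rho$ otherwise. By Fact 2(b), $R$ contains an $r$-net of size at most $\exp(Ck/r^2)=e^{o(mH)}$.

The differences between the points of $R$ and their nearest net points lie in $r\mathbb B$. They form a set of Gaussian complexity at most $40\sqrt k\le40r\sqrt m$. By Fact 3, outside an event of probability $e^{-Lm}$, their images under $\Upsilon$ have norm at most $C\sqrt L\,r$.

It therefore suffices to prove, uniformly over unit vectors $(a,b)$, that
$$\mathbb P\{\mathcal G,\ \|\Phi a+b\|\le\sigma\}\le e^{-(1-\kappa/2-o(1))mH},\qquad\sigma:=\rho+C\sqrt L\,r. \tag{17}$$
Lemma 1 shows that $\sigma\to0$.

If $\|a\|\le c/\sqrt L$, the event in (17) forces $\|\Phi a\|\ge1/4$. By (8), this has probability at most $e^{-Lm}$. We assume from now on that $\|a\|\ge c/\sqrt L$.

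**Step 2: Weighting one column.** For a positive function $W$ chosen below, let
$$\mathcal G=\Big\{\sum_{i=1}^m\log W(\xi_{ij})\ge(1-\kappa/2)mH\ \text{ for all }j\le n\Big\}.$$
Choose $j$ with $|a_j|=\|a\|_\infty=:\alpha$. The entries of $\sqrt m(\Phi a+b)$ are $a_j\xi_{ij}+Y_i$, where
$$Y_i=\sum_{l\ne j}a_l\xi_{il}+\sqrt m\,b_i$$
is independent of $\xi_{ij}$. For any $\sigma_1>0$, Markov's inequality bounds the probability in (17) by
$$e^{-(1-\kappa/2)mH}\prod_{i=1}^m\Big(e^{\sigma^2/\sigma_1^2}\ \mathbb E\big[W(\xi_{ij})\,e^{-(a_j\xi_{ij}+Y_i)^2/\sigma_1^2}\big]\Big). \tag{18}$$

**Case 1: $H(0)=\infty$.** Take $W(t)=e^{-t^2}/p_\rho(t)$ and $\sigma_1=\sigma$.

We first check that $\mathbb P(\mathcal G)\to1$. For each column, $\sum_i\xi_{ij}^2\le4m$ fails with probability at most $e^{-cm}$, by Fact 3. By Fact 2(c) and Lemma 1(b), the inequality $-\sum_i\log p_\rho(\xi_{ij})\ge(1-\kappa/4)mH$ fails with probability at most $\exp(-c\kappa^2m/\log^2(m/k))$. Since $H\to\infty$ and $\log n\le k=o(m/\log^2(m/k))$, a union bound over the columns suffices.

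If $t,t'$ lie in the same cell of length $\rho\le\min\{1,\sigma\}$, then for every real $Y$,
$$t^2+\frac{(a_jt+Y)^2}{\sigma^2}\ge\frac{t'^2}2+\frac{(a_jt'+Y)^2}{2\sigma^2}-2.$$
The factor $1/p_\rho$ cancels the probability of each cell. With $\varsigma^2=\alpha^2+\sigma^2$, we obtain
$$\mathbb E\big[W(\xi)e^{-(a_j\xi+Y)^2/\sigma^2}\big]\le\frac{e^2}\rho\int e^{-t^2/2-(a_jt+Y)^2/(2\sigma^2)}\,dt=\frac{e^2\sqrt{2\pi}\,\sigma}{\rho\,\varsigma}\,e^{-Y^2/(2\varsigma^2)}.$$

Next, $\varsigma^{-1}\mathbb Ee^{-Y_i^2/(2\varsigma^2)}\le C/\|a\|$. This is immediate if $\alpha\ge\|a\|/2$. Otherwise $a-a_je_j$ has norm at least $\|a\|/2$ and entries bounded by $\varsigma$, so it follows from (9).

Each factor in (18) is thus at most $C\sigma/(\rho\|a\|)\le CL=e^{o(H)}$. This proves (17).

**Case 2: $H(0)<\infty$.** Now $\xi$ is discrete, $L$ is bounded, and $\|a\|\ge c$. Let $W=1/p_0$ on a finite set of atoms, and $W=1$ elsewhere. Choose the finite set so that $\mathbb E\log W(\xi)>(1-\kappa/2)H(0)$. Since $\log W$ is bounded and $\log n=o(m)$, Hoeffding's inequality gives $\mathbb P(\mathcal G)\to1$.

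By (9), the probability in (17) is at most $(C(\sigma+\alpha))^m$. There is a constant $\alpha_0>0$ such that this is eventually at most $e^{-mH(0)}$ whenever $\alpha\le\alpha_0$.

If $\alpha>\alpha_0$, take $\sigma_1=\sqrt\sigma$. Let $\mu$ be the measure with density $W$ with respect to the law of $\xi$. It is finite, and its atoms have mass at most one. Each factor in (18) is at most
$$e^{\sigma}\sup_{t'}\int e^{-\alpha_0^2(t-t')^2/\sigma}\,d\mu(t)\le1+o(1).$$
Here we used that, for a finite measure, the largest mass of an interval tends to the mass of the largest atom as the length tends to zero. This proves (17). ∎

## Appendix C: Proof of Theorem 4

Let $T=T_g(v^\star)$. We may assume that $\iota(T)\le k$. Every error vector lies in $\mathbb R^n\times T$, so we may intersect the sets $\mathcal V_j$ in the proof of Theorem 2 with this cone. It then suffices to prove Lemma 3 for $R\subset\mathbb R^n\times T$, with $H:=\log(1/\rho)$ in place of $H(\rho)$. The net argument of Appendix B, with $r=\rho$ and $L=H+1$, reduces this to (17) for unit vectors $(a,b)$ with $b\in T$.

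Let $\ell=\lfloor cm/k\rfloor$. Define $\mathcal G$ as the event that
$$\|\Phi a'+b\|\ge\tfrac12\|(a',b)\|\qquad\text{for all $\ell$-sparse $a'$ and all }b\in T.$$
The unit vectors of this form have Gaussian complexity at most $\sqrt{2\ell\log(2n)}+2\sqrt k\le4\sqrt{\ell k}$. For small $c$, Fact 3 therefore gives $\mathbb P(\mathcal G)\to1$.

Split $a=a'+a''$, where $a'$ keeps the $\min\{\ell,n\}$ entries of largest magnitude. Then $\|a''\|_\infty\le\ell^{-1/2}\le C\rho$.

If $\|a''\|\le c/\sqrt L$, then $\|\Phi a'+b\|\ge1/3$ on $\mathcal G$. The event in (17) then forces $\|\Phi a''\|\ge1/4$, which has probability at most $e^{-Lm}$ by (8).

Otherwise, condition on the columns in the support of $a'$ and apply (9) to $a''$. This bounds the probability by $(CL\rho)^m=e^{-(1-o(1))mH}$. ∎
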